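# Bayesian Inference of Poisson Processes at Every Continuous Cumulative Intensity: When Are Pure Jump Priors Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suitable Lévy process priors give valid large sample inference for a continuous cumulative intensity $\Lambda$ without smoothness assumptions, although their paths are pure jump functions. We ask whether the jumps are needed, working on $[0,1]$. For inference on the function $\Lambda$ they are not. We construct one prior on positive, infinitely differentiable intensities that satisfies the Bernstein–von Mises theorem at every nonzero continuous $\Lambda$, singular ones included. The normal approximation holds for every data set with distinct event times, and it allows censoring when the ratio of the largest to the smallest number at risk is bounded. For uncensored Poisson processes, the same prior recovers every positive Hölder intensity at the minimax rate up to a logarithm. For inference on all integrals $\int f\,d\Lambda$ with $f$ continuous, the jumps are needed: a prior that has one contraction rate, however slow, for all such $f$ and all continuous truths is concentrated on pure jump functions.

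## 1. Introduction

Nonparametric Bayesian inference for Poisson processes uses two kinds of priors. The first kind consists of Lévy processes for the cumulative intensity (Lo 1982, Hjort 1990, Kim 1999). Diaconis and Freedman (1986) showed that posteriors on large parameter spaces can be inconsistent. For Lévy priors with regular small jumps, Kim (2002) proved consistency at every continuous cumulative intensity. Kim and Lee (2001, 2004) proved consistency and the Bernstein–von Mises theorem for right censored data. These results do not need a smooth true intensity, but they rest on conjugacy, and the priors give probability zero to continuous functions.

The second kind consists of priors on the intensity itself. These can estimate a smooth intensity at nearly optimal rates (Belitser et al. 2015). Bernstein–von Mises theorems for distribution functions and cumulative hazards under such priors were obtained by Rivoirard and Rousseau (2012), Castillo and Nickl (2014), Castillo and Mismer (2021) and Castillo and van der Pas (2021). All of them assume Hölder or Sobolev smoothness of the true density or hazard. Moreover, a prior that is good for the intensity can be bad for its linear functionals (Ritov et al. 2014, Castillo and Rousseau 2015).

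It is therefore natural to ask whether pure jump paths are the price of validity at every truth. We show that the answer depends on what is to be estimated.

For the cumulative intensity, jumps are not needed. Take any prior on the shape of the intensity that satisfies a moment condition, and compose it with a random number of random time changes. We prove that the resulting posterior is close to its normal limit for *every* data set with many distinct event times, provided that the number at risk varies by a bounded factor. The Bernstein–von Mises theorem then holds at every nonzero continuous truth. For uncensored processes, one such prior also adapts to every Hölder smoothness of a positive intensity, up to a logarithmic factor.

For the integrals of all continuous functions, jumps are needed. We prove that a prior which is not concentrated on pure jump functions has no contraction rate valid for all these integrals and all continuous truths. This result makes no structural assumption on the prior.

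Section 2 states the model and constructs the prior. Section 3 gives the main results, and sections 4 and 5 contain the proofs.

## 2. The model and the prior

Let $N_1,\dots,N_n$ be i.i.d. Poisson processes on $[0,1]$ with cumulative intensity $\Lambda$, which we identify with a finite measure on $(0,1]$. Put $N=\sum_i N_i$ and $M=N(1)$, and let $\|\cdot\|$ be the supremum norm. If $\Lambda$ is continuous, the event times $0<x_1<\dots<x_M\le1$ are distinct. If $\Lambda$ has an intensity $\lambda$, the likelihood is

$$\prod_{i=1}^M\lambda(x_i)\,\exp\Big(-\int_0^1Y\,d\Lambda\Big) \tag{1}$$

with $Y\equiv n$. With $Y(t)$ equal to the number at risk at time $t$, (1) is also the likelihood for independently censored Poisson processes and for right censored survival data (Andersen et al. 1993).

**Remark.** When $\Lambda$ has jumps, the number of events at a jump time is Poisson under the standard definition and Bernoulli under the martingale definition used by Kim (2002). This matters only for Theorem 3. That theorem holds under both definitions, provided that under the second all jumps are smaller than 1. In both cases $N_i$ has mean measure $\Lambda$ and is empty with a positive probability $c(\Lambda)$. It is also the sum of a Poisson process with mean $\Lambda^c$, the continuous part of $\Lambda$, and an independent process carried by the jump times.

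A *time change* is a $C^\infty$ bijection of $[0,1]$ with positive derivative. Our prior is the law of

$$\Lambda=\Gamma F,\qquad F=\Psi\circ H,\qquad H=\Phi_T\circ\dots\circ\Phi_1\circ H_0. \tag{2}$$

Here $\Gamma,H_0,\Psi,T,\Phi_1,\Phi_2,\dots$ are independent, $\Gamma$ is standard exponential, and $H_0$ is a random distribution function chosen by the user. The other ingredients are as follows.

**The outer time change.** Let $e_j(y)=\sqrt2\cos(\pi jy)$ and $\sigma_j=\sigma\exp\{-(\log j)^2\}$, where $\sigma>0$ is so small that $\sum_j\sqrt2\sigma_j(\pi j)^2\le1/20$. Let $\xi_1,\xi_2,\dots$ be i.i.d. on $(-1,1)$ with density proportional to $e^{-V}$, where $V(z)=1/(1-z^2)$. Put

$$\psi=1+\sum_{j\ge1}\sigma_j\xi_je_j,\qquad \Psi(y)=\int_0^y\psi .$$

Then $\Psi$ is a time change and

$$\|\psi-1\|,\ \|\psi'\|,\ \|\psi''\|\le1/20. \tag{3}$$

**The inner time changes.** For each integer $r\ge1$ we define two finite families.

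Fix a nondecreasing $C^\infty$ function $\chi$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For integers $-1\le a<b\le r$ put

$$g(y)=\chi(ry-a)-\chi(ry-b),\qquad w=\int_0^1g,\qquad v(y)=\int_0^y(g-w). \tag{4}$$

The family $\mathcal A_r$ consists of the maps $y\mapsto y+\theta v(y)$, where $\theta\in[-1/4,1/4]$ is a multiple of $1/(4r)$. It has at most $27r^3$ members.

Let $K_r=\lceil\exp(2\sqrt{\log r})\rceil$. The family $\mathcal B_r$ consists of the time changes with derivative $1+\sum_{j\le K_r}\sigma_jz_je_j$, where each $z_j\in[-1,1]$ is a multiple of $1/r$. Since $(\log j)^2/2\ge2\log r$ for $j>K_r$, we have $\sum_{j>K_r}\sigma_j\le C/r^2$. Hence

$$\text{for every }\psi\text{ there is }\Phi\in\mathcal B_r\text{ with }\|\psi-\Phi'\|\le C/r. \tag{5}$$

Give each member of $\mathcal A_r$ the weight $r^{-4}|\mathcal A_r|^{-2}$, and each member of $\mathcal B_r$ the weight $r^{-4}|\mathcal B_r|^{-2}$. Add the weights of repeated members and normalize. This gives a probability $p$ on a countable set, with $\sum_\Phi\sqrt{p(\Phi)}<\infty$. The $\Phi_i$ are drawn from $p$. The total variation of each $\log\Phi_i'$, and that of $\log\psi$, is at most 1.

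**The depth.** Let $P(T=t)=(1-q)q^t$ for $t\ge0$, where $0<q<1/e$ and $\sqrt q\sum_\Phi\sqrt{p(\Phi)}<1$. Because the geometric law is memoryless, every nonnegative functional $\varphi$ satisfies

$$E\varphi(H)\ge q\,p(\Phi)\,E\varphi(\Phi\circ H). \tag{6}$$

This inequality will take the place of conjugacy.

Composing a distribution function with a random one is a familiar device (Verdinelli and Wasserman 1998). Countable weights with summable square roots go back to Barron and Cover (1991).

## 3. Main results

We need one condition on the prior and one on the data.

**(C1)** $H_0$ has a positive continuous density, and $\sup H_0'/\inf H_0'$ has finite moments of all orders.

**(C2)** There are $M\ge1$ distinct event times in $(0,1]$, and $Y\ge0$ is a measurable function with $\sup(Y+1)\le\kappa\inf(Y+1)<\infty$.

Condition (C1) holds, for example, for the normalized exponential of any continuous Gaussian process. Under the prior (2), the posterior always means the one given by Bayes' formula with the likelihood (1). Lemma 1 shows that it is well defined.

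**Theorem 1.** *Suppose (C1) holds. For every data set satisfying (C2), one can construct $\Lambda$ with the posterior distribution and a standard Brownian motion $W$ on one probability space so that*

$$E\sup_{0\le t\le1}\Big|\int_0^t(Y+1)\,d\Lambda-N(t)-W(N(t))\Big|\le C\sqrt M\,\exp\big(-\sqrt{\log M}/200\big).$$

*The constant $C$ depends only on $\kappa,\chi,\sigma,q$.*

No true parameter appears in Theorem 1. To state its frequentist consequences, let $\hat A(t)=\int_0^tY^{-1}dN$ be the Nelson–Aalen estimator.

**Corollary 1.** *Suppose (C1) holds, and let $\Lambda^*$ be continuous with $\Lambda^*(1)>0$.*

*(a) Suppose that, with probability 1, the event times are distinct, $Y$ is nonincreasing, and $Y/n\to Y^*$ and $N/n\to\int_0^\cdot Y^*d\Lambda^*$ uniformly, where $Y^*$ is nonrandom and $Y^*(1)>0$. Then with probability 1 the posterior law of $\sqrt n(\Lambda-\hat A)$ converges weakly, for the uniform metric, to the law of $W\circ J$, where $J(t)=\int_0^td\Lambda^*/Y^*$.*

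*(b) For uncensored Poisson processes and $0<\alpha<1$, let $r_n$ be the posterior $(1-\alpha)$-quantile of $\|\Lambda-N/n\|$. Then $P_{\Lambda^*}(\|\Lambda^*-N/n\|\le r_n)\to1-\alpha$, uniformly over all continuous $\Lambda^*$ with $\Lambda^*(1)$ in a compact subset of $(0,\infty)$.*

By the Glivenko–Cantelli theorem, the assumptions of (a) hold for i.i.d. Poisson processes and for i.i.d. survival times, under independent right censoring, whenever a subject is at risk at time 1 with positive probability. Part (a) contains posterior consistency at every nonzero continuous $\Lambda^*$. It also gives the Bernstein–von Mises theorem for $\int f\,d\Lambda$ whenever $f$ has bounded variation.

With prior probability $1-q$ we have $T=0$, and then $F'/H_0'=1+O(\sigma)$. Both $q$ and $\sigma$ may be arbitrarily small. Thus an arbitrarily small perturbation gives these properties to any prior satisfying (C1).

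A suitable $H_0$ also makes the posterior estimate the intensity well. For integers $k,R\ge2$, consider the polynomials of degree less than $k$ that are bounded by $R$ on $[0,1]$. Let $\mathcal N_{k,R}$ be a $k^{-R}$-net of this set for $\|\cdot\|$, with at most $(3Rk^R)^k$ members.

**(C3)** $H_0'\propto e^{P}$, where the triple $(k,R,P)$, with $P\in\mathcal N_{k,R}$, has probability proportional to $e^{-k-R^2}|\mathcal N_{k,R}|^{-2}$.

This implies (C1), and the prior (2) is then concentrated on positive $C^\infty$ intensities.

**Theorem 2.** *Suppose (C3) holds and the data are uncensored Poisson processes whose intensity $\lambda^*$ is positive and Hölder of order $\beta>0$ on $[0,1]$. Then, for a large enough constant $C$, the posterior probability of*

$$\int_0^1|\lambda-\lambda^*|>C\,(\log n/n)^{\beta/(2\beta+1)}$$

*tends to 0 in probability.*

The last theorem shows that functions of bounded variation cannot be replaced by continuous functions, for this prior or for any other prior that allows a continuous part. It concerns uncensored processes.

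**Theorem 3.** *Let $\Pi$ be any prior on cumulative intensities, fix any version of its posterior, and let $0<\varepsilon_n\to0$. For $\Pi$-almost every $\Lambda_0$ with continuous part $\nu\ne0$, the following holds. For all $(g,f)$ outside a meagre subset of $\{(g,f)\in C[0,1]^2:0<g<1\}$, the continuous truth $\Lambda^*(t)=\int_0^tg\,d\nu$ satisfies*

$$\liminf_{n\to\infty}E_{\Lambda^*}\,\Pi\Big(\Big|\int f\,d\Lambda-\int f\,d\Lambda^*\Big|\le\varepsilon_n\ \Big|\ N_1,\dots,N_n\Big)=0 .$$

*In particular, if the posterior of $\int f\,d\Lambda$ contracts at one rate for all continuous $f$ and all continuous $\Lambda^*$, then $\Pi$ is concentrated on pure jump functions.*

A pure jump prior with such a rate exists. Under the standard definition and the gamma process prior with finite shape measure $\alpha_0$ and unit scale (Lo 1982), $\int f\,d\Lambda$ has posterior mean $\int f\,d(N+\alpha_0)/(n+1)$ and variance $\int f^2d(N+\alpha_0)/(n+1)^2$. Its rate is therefore $n^{-1/2}$ for every bounded $f$ and every truth. Kim (2002) assumes that the Lévy prior has no deterministic part. Theorem 3 shows that the absence of a continuous part is necessary for such a rate, among all priors.

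The use of Baire category follows Freedman (1965). Rapidly oscillating perturbations are a standard source of slow rates; see Devroye (1983) and, for the plug-in problem, Bickel and Ritov (2003). The additional step here is Lemma 5. It shows that the posterior cannot avoid these perturbations by moving all its mass onto the event times.

We do not claim that the rate in Theorem 1 is optimal, and we do not discuss computation.

## 4. Proofs of Theorems 1 and 2

Fix data satisfying (C2) and put $\bar Y=Y+1$. We write $E$ for prior expectation and $E_x$ for posterior expectation. Until the proof of Theorem 1 is complete, constants depend only on $\kappa,\chi,\sigma,q$.

Integrate out $\Gamma$. Under the posterior, $G=\int\bar Yd\Lambda$ has the Gamma$(M+1,1)$ law and is independent of $(\Psi,H)$. The latter pair has density proportional to $L(\Psi\circ H)$ with respect to its prior, where

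$$L(F)=\prod_iF'(x_i)\Big/\Big(\int\bar Y\,dF\Big)^{M+1}.$$

Put $y_i=H(x_i)$ and $\omega=\bar Y\circ H^{-1}$. For every time change $A$,

$$L(A\circ H)=\prod_iH'(x_i)\,\prod_iA'(y_i)\Big/\Big(\int\omega A'\Big)^{M+1}. \tag{7}$$

Let $P_\psi$ be the probability measure with density $\omega\psi/\int\omega\psi$. This density lies between $1/(2\kappa)$ and $2\kappa$. Define

$$U(y)=P_\psi[0,y],\qquad U_i=U(y_i),\qquad \Delta(y)=\#\{i:y_i\le y\}-MU(y),$$

and let $B_M=M^{-1/2}\Delta\circ U^{-1}$ be the empirical process of $U_1,\dots,U_M$. We show that under the posterior $B_M$ is close to a Brownian bridge.

**Lemma 1.** $0<EL(F)<\infty$.

*Proof.* Positivity is clear. For finiteness we use the distortion argument of Denjoy (1932). Let $A=\Psi\circ\Phi_T\circ\dots\circ\Phi_1$ and $z_i=H_0(x_i)$, with $x_0=z_0=0$. The total variation of $\log A'$ is at most $T+1$. By the mean value theorem, $A'\le1/(z_i-z_{i-1})$ somewhere in $[z_{i-1},z_i]$. Hence $\prod_iA'(z_i)\le e^{T+1}/\prod_i(z_i-z_{i-1})$, and

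$$L(F)\le e^{T+1}\Big(\frac{\sup H_0'}{\inf H_0'}\Big)^M\prod_i\frac1{x_i-x_{i-1}} .$$

The right hand side has finite mean, by (C1) and $q<1/e$. ∎

Theorem 1 is trivial for bounded $M$, so we assume from now on that $M$ is large.

**Lemma 2.** *There is a random variable $\rho\ge1$ with $E_x\rho^2\le C\log^2M$ such that, for all $s,t\in[0,1]$,*

$$|\Delta(t)-\Delta(s)|\le C\rho\big(1+\sqrt{M|t-s|}\big),\qquad |B_M(t)-B_M(s)|\le C\rho\big(M^{-1/2}+|t-s|^{1/2}\big).$$

*Proof.* Put

$$\rho=1+\max_{\Phi\in\mathcal A_M}\log\frac{L(\Psi\circ\Phi\circ H)}{L(\Psi\circ H)} .$$

The identity belongs to $\mathcal A_M$, so $\rho\ge1$. By (6), each ratio has posterior mean at most $1/(qp(\Phi))$. Thus $E_xe^\rho\le CM^{13}$, and Jensen's inequality gives the moment bound.

Take $g,w,v$ as in (4) with $r=M$, and let $\Phi=\mathrm{id}+\theta v\in\mathcal A_M$. We have

$$|v|\le w,\qquad \int|v'|\le2w,\qquad v'^2+v^2\le g+2w.$$

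Put $\Theta=(\Psi\circ\Phi)'/\psi$. By (3), $1/2\le\Theta\le2$ and

$$\Theta-1=\theta\,(v'+v\psi'/\psi)+O\big(\theta^2(g+w)\big).$$

By (7), the log ratio equals $\sum_i\log\Theta(y_i)-(M+1)\log\int\Theta\,dP_\psi$. We use $z-z^2\le\log(1+z)\le z$ for $z\ge-1/2$, and $\log\int\Theta\,dP_\psi\le1$ for the one extra factor. This gives

$$\theta S\le\rho+C\theta^2Q,\qquad S=\int(v'+v\psi'/\psi)\,d\Delta,\qquad Q=\Big|\int g\,d\Delta\Big|+Mw .$$

Since $Q\le2M$, the number $\theta_0=\{\rho/(Q+16\rho)\}^{1/2}$ lies in $[1/(4M),1/4]$. Choose an admissible $\theta$ with the sign of $S$ and with $\theta_0/2\le|\theta|\le\theta_0$. Then

$$|S|\le C\sqrt{\rho(Q+\rho)}\le\tfrac12\Big|\int g\,d\Delta\Big|+C\big(\rho+\sqrt{Mw\rho}\big).$$

We have $\int v'd\Delta=\int g\,d\Delta$, because $\Delta(0)=\Delta(1)=0$. By (3), both $\psi'/\psi$ and its derivative are bounded by $1/18$. Integration by parts therefore gives $|\int v(\psi'/\psi)\,d\Delta|\le w\|\Delta\|/6$. Consequently

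$$\Big|\int g\,d\Delta\Big|\le C\big(\rho+\sqrt{Mw\rho}\big)+w\|\Delta\|/3 .$$

The indicator of any interval $(s,t]$ lies between two functions $g_-$ and $g_+$ whose integrals are within $4/M$ of $t-s$. Here $g_+$ is of the form (4), and $g_-$ is of that form or zero. Since $P_\psi$ has a bounded density,

$$|\Delta(t)-\Delta(s)|\le C\big(\rho+\sqrt{M\bar w\rho}\big)+\bar w\|\Delta\|/3,\qquad \bar w=\min(1,\,t-s+4/M).$$

Taking $s=0$ and the supremum over $t$ gives $\|\Delta\|\le C(\rho+\sqrt{M\rho})$. Substituting this back proves the first bound. The second follows because $U^{-1}$ has Lipschitz constant at most $2\kappa$. ∎

**Lemma 3.** $\sup_jE_x|V'(\xi_j)|\le C(K_M\log M)^2=M^{o(1)}$.

*Proof.* By (7), changing $\log A'$ uniformly by $O(1/M)$ changes $L(A\circ H)$ by a bounded factor.

The event that $|\xi_j|\le1/M$ for all $j\le K_M$ has prior probability at least $(CM)^{-K_M}$. On this event $\|\psi-1\|\le C/M$. Hence $EL(H)\le C(CM)^{K_M}EL(F)$.

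Now fix a value $\Psi_1$ of $\Psi$, and choose $\Phi\in\mathcal B_M$ by (5). By (6),

$$EL(\Psi_1\circ H)\le C\,EL(\Phi\circ H)\le\frac{C}{q\,p(\Phi)}EL(H)\le e^{CK_M\log M}EL(F).$$

So the posterior density of $\Psi$ with respect to its prior is at most $e^{CK_M\log M}$. The prior mean of $e^{V(\xi_j)}$ is a finite constant, and thus $E_xe^{V(\xi_j)}\le e^{CK_M\log M}$. Since $V\ge1$ and $|V'|\le2V^2$, Jensen's inequality finishes the proof. ∎

Put $k=\lfloor\exp(\sqrt{\log M}/2)\rfloor$, so that $\sigma_k^{-1}\le CM^{1/4}$. Let $d=\lfloor k^{1/20}\rfloor$ and

$$X=(X_1,\dots,X_d),\qquad X_l=M^{-1/2}\sum_ie_l(U_i).$$

Write $\bar e_l(u)=\int_0^ue_l=\sqrt2\sin(\pi lu)/(\pi l)$.

**Lemma 4.** *Let $h\in C^1(\mathbb R^d)$, with $h$ and its first partial derivatives bounded by 1. Then for $l\le d$,*

$$\big|E_x[X_lh(X)-\partial_lh(X)]\big|\le Cd^3k^{-1/4}\log M .$$

*Proof.* We first express $X_l$ through the scores of $\xi_1,\dots,\xi_k$. Let $\zeta=(e_l\circ U-c_0)\psi$, where $c_0=\int(e_l\circ U)\psi$. Then

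$$\int\zeta=0,\qquad \|\zeta\|\le C,\qquad X_l=M^{-1/2}\int(\zeta/\psi)\,d\Delta,$$

and $\zeta$ has Lipschitz constant at most $Cd$. Put $c_j=\int\zeta e_j$ and $\zeta_k=\sum_{j\le k}c_je_j$. Bessel's inequality for the sine series of $\zeta'$ gives $\sum_jj^2c_j^2\le Cd^2$. Hence

$$\|\zeta-\zeta_k\|\le Cdk^{-1/2},\qquad \int|(\zeta-\zeta_k)'|\le Cd. \tag{8}$$

Let $\Delta_\delta$ be the linear interpolation of $\Delta$ on the grid of mesh $\delta=1/\lceil\sqrt k\rceil$. Lemma 2 gives $\|\Delta-\Delta_\delta\|\le C\rho\sqrt{M\delta}$ and $|\Delta_\delta'|\le C\rho\sqrt{M/\delta}$. Integrate $(\zeta-\zeta_k)/\psi$ by parts against $\Delta-\Delta_\delta$, and directly against $\Delta_\delta$. By (8),

$$X_l=\sum_{j\le k}c_js_j+O(\rho dk^{-1/4}),\qquad s_j=M^{-1/2}\int(e_j/\psi)\,d\Delta. \tag{9}$$

Next we integrate by parts under the posterior. Let $D_j$ denote differentiation in $\xi_j$. Given $H$ and the other coordinates, $\xi_j$ has a posterior density proportional to $e^{-V}L(\Psi\circ H)$, which vanishes at $\pm1$. By (7), its logarithmic derivative is

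$$-V'(\xi_j)+\sigma_j\sqrt M\,s_j-\sigma_j\int(e_j/\psi)\,dP_\psi .$$

Also $D_jU=\sigma_j\mathcal Te_j$, where

$$\mathcal T\phi(y)=\int_0^y(\phi/\psi)\,dP_\psi-U(y)\int_0^1(\phi/\psi)\,dP_\psi .$$

This linear operator satisfies $\|\mathcal T\phi\|\le C\|\phi\|$ and $\mathcal T\zeta=\bar e_l\circ U$. In particular $|D_jc_j|\le Cd\sigma_j$, and

$$D_jX_m=\sigma_jM^{-1/2}\sum_ie_m'(U_i)\,\mathcal Te_j(y_i).$$

Integrate $c_jh(X)$ by parts in $\xi_j$, divide by $\sigma_j\sqrt M$, and sum over $j\le k$. We obtain

$$E_x\Big[h(X)\sum_{j\le k}c_js_j\Big]=-\sum_{m\le d}E_x\Big[\partial_mh(X)\,\frac1M\sum_ie_m'(U_i)\,\mathcal T\zeta_k(y_i)\Big]+\epsilon, \tag{10}$$

where, by Lemma 3,

$$|\epsilon|\le CkM^{-1/2}\big(d+\sigma_k^{-1}\sup_jE_x|V'(\xi_j)|\big)\le M^{-1/4+o(1)}.$$

By (8), replacing $\mathcal T\zeta_k(y_i)$ by $\bar e_l(U_i)$ changes the average over $i$ in (10) by $O(d^2k^{-1/2})$. By Lemma 2 and integration by parts,

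$$\frac1M\sum_ie_m'(U_i)\bar e_l(U_i)=\int_0^1e_m'\bar e_l+O(d^2\rho M^{-1/2}).$$

The integral equals $-1$ if $m=l$, and 0 otherwise. Inserting this in (10) and using (9) proves the lemma. ∎

**Proof of Theorem 1.** We use Stein's method in its Ornstein–Uhlenbeck form (see Chatterjee and Meckes 2008). Let $Z$ be standard normal in $\mathbb R^d$, and let $\varphi$ be smooth and 1-Lipschitz. The function

$$u(z)=\int_0^\infty\big\{E\varphi\big(e^{-t}z+\sqrt{1-e^{-2t}}\,Z\big)-E\varphi(Z)\big\}\,dt$$

satisfies $\sum_l(z_l\partial_lu-\partial_l^2u)=\varphi-E\varphi(Z)$. Its first partial derivatives are bounded by $\int_0^\infty e^{-t}dt=1$. Its second partial derivatives are bounded by $\int_0^\infty e^{-2t}(1-e^{-2t})^{-1/2}dt=1$. Apply Lemma 4 with $h=\partial_lu$ and sum over $l$. By Kantorovich duality there is a coupling with

$$E_x|X-Z|\le Cd^4k^{-1/4}\log M .$$

Extend $Z$ by independent standard normal variables, and let $B=\sum_{l\ge1}Z_l\bar e_l$. This is a Brownian bridge.

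The $d$th Fejér means of the sine series of $B_M$ and $B$ are

$$\sum_{l\le d}\Big(1-\frac l{d+1}\Big)X_l\bar e_l\qquad\text{and}\qquad\sum_{l\le d}\Big(1-\frac l{d+1}\Big)Z_l\bar e_l .$$

Their uniform distance is at most $|X-Z|$. For $0<a<1$, the absolute moment of order $a$ of the Fejér kernel is $O(d^{-a})$. Apply this to the odd periodic extensions of the two processes. By Lemma 2, $B_M$ is within $C\rho d^{-1/2}$ of its Fejér mean. The $1/3$-Hölder norm of $B$ has finite mean, so the expected distance from $B$ to its Fejér mean is $O(d^{-1/3})$. Therefore

$$E_x\|B_M-B\|\le C\big(d^{-1/3}+d^4k^{-1/4}\big)\log M\le C\exp\big(-\sqrt{\log M}/200\big). \tag{11}$$

Put $F_Y=U\circ H$ and $F_M=N/M$. Then $\int_0^t\bar Yd\Lambda=GF_Y(t)$ and $N-MF_Y=\sqrt M\,B_M\circ F_Y$. Hence

$$M^{-1/2}\Big(\int_0^\cdot\bar Yd\Lambda-N\Big)=\frac{G-M}{\sqrt M}\,F_Y-B_M\circ F_Y. \tag{12}$$

Lemma 2 gives $\|F_Y-F_M\|\le C\rho M^{-1/2}$, and then $\|B_M\circ F_Y-B_M\circ F_M\|\le C\rho^2M^{-1/4}$. By the $L^1$ Berry–Esseen theorem, $(G-M)/\sqrt M$ can be coupled with a standard normal $Z_0$, independent of $B$, at expected distance $O(M^{-1/2})$.

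Thus (12) differs from $Z_0F_M-B\circ F_M$ by at most a constant multiple of the bound in (11), in expected supremum norm. Finally, $W(Ms)=\sqrt M\{Z_0s-B(s)\}$, $0\le s\le1$, defines a standard Brownian motion on $[0,M]$. ∎

**Proof of Corollary 1.** (a) With probability 1, (C2) eventually holds with a fixed $\kappa$, and $M/n$ has a positive finite limit. Let $R$ be the process inside the absolute value in Theorem 1. Then

$$\Lambda-\int_0^\cdot\frac{dN}{\bar Y}=\int_0^\cdot\frac{d(W\circ N)}{\bar Y}+\int_0^\cdot\frac{dR}{\bar Y}.$$

Since $1/\bar Y$ is nondecreasing, the last term is bounded by $2\|R\|/\bar Y(1)$, whose mean is $o(n^{-1/2})$. Also $\|\hat A-\int_0^\cdot dN/\bar Y\|=O(1/n)$. The first term on the right, multiplied by $\sqrt n$, has the law of $W\circ J_n$, where $J_n=n\int_0^\cdot dN/\bar Y^2$. The assumed uniform convergence and the monotonicity of $Y^*$ give $\|J_n-J\|\to0$. This proves (a).

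(b) Restrict attention to data with $M/n$ in a suitable compact subset of $(0,\infty)$. This event has probability tending to 1 uniformly in $\Lambda^*$. By Theorem 1, the posterior law of $n\|\Lambda-N/n\|/\sqrt M$ converges to that of $\sup_{[0,1]}|W|$, uniformly over such data. So $nr_n/\sqrt M$ converges uniformly to the $(1-\alpha)$-quantile of this law. Since $\Lambda^*$ is continuous, the sampling law of $\|N-n\Lambda^*\|/\sqrt M$ depends only on $n\Lambda^*(1)$. It has the same limit by Donsker's theorem. ∎

**Proof of Theorem 2.** Let $f^*=\lambda^*/\Lambda^*(1)$ and $\epsilon_m=(\log m/m)^{\beta/(2\beta+1)}$. Given $M=m$, the posterior of $F$ is that for an i.i.d. sample of size $m$ from $f^*$. The posterior of $\Gamma$ contracts at rate $n^{-1/2}$, and $M/n\to\Lambda^*(1)$. It is therefore enough to prove Hellinger contraction at rate $\epsilon_m$ in the i.i.d. model.

By Theorem 2.1 of Ghosal and van der Vaart (2001), the following three conditions suffice, where $\tilde\epsilon_m$ is a constant multiple of $\epsilon_m$ and $c_1,c_2,c_3$ are constants.

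1. The prior gives mass at least $e^{-c_1m\tilde\epsilon_m^2}$ to the set where the first two $f^*$-moments of $\log(f^*/F')$ are at most $\tilde\epsilon_m^2$.
2. There are sets whose complements have prior mass at most $c_2e^{-(c_1+4)m\tilde\epsilon_m^2}$.
3. These sets have Hellinger $\tilde\epsilon_m$-packing numbers at most $e^{c_3m\tilde\epsilon_m^2}$.

Take $k=\lceil(m/\log m)^{1/(2\beta+1)}\rceil$ and a large fixed integer $R\ge\beta$. By Jackson's theorem, some $P\in\mathcal N_{k,R}$ is within $C\epsilon_m$ of $\log f^*$. Consider the event that this $P$ is chosen, that $T=0$, and that $|\xi_j|\le1/m$ for $j\le K_m$. Its probability is at least $\exp\{-C(k+K_m)\log m\}\ge e^{-Cm\epsilon_m^2}$. On this event $\|\log(F'/f^*)\|\le C\epsilon_m$, which bounds both moments by $C\epsilon_m^2$. This gives condition 1.

The law $\pi$ of $H$ has countable support. By (C3) and the choice of $q$, we have $\sum_H\sqrt{\pi(H)}<\infty$. Take the set of all $\Psi\circ H$ with $\pi(H)\ge e^{-Am\epsilon_m^2}$. Its complement has mass at most $Ce^{-Am\epsilon_m^2/2}$, which gives condition 2 for large $A$.

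This set involves at most $e^{Am\epsilon_m^2}$ values of $H$. Composition with a fixed $H$ preserves Hellinger distance. By (5), the set is covered by $|\mathcal B_m|e^{Am\epsilon_m^2}$ balls of radius $C/m$. Since $\log|\mathcal B_m|=m^{o(1)}$, condition 3 holds. ∎

## 5. Proof of Theorem 3

Now $\Pi$ is an arbitrary prior. Let $O_n$ be the set of event times of $N_1,\dots,N_n$, and let $u_n=\Lambda((0,1]\setminus O_n)$ be the mass that $\Lambda$ puts elsewhere. We write $\Pi_n$ for the posterior, and $g\nu$ for the measure with density $g$ with respect to $\nu$.

**Lemma 5.** *Fix a continuous $g$ with $0<g<1$, and a sequence $\delta_n\to0$. For $\Pi$-almost every $\Lambda_0$ with continuous part $\nu\neq0$,*

$$\liminf_nE_{g\nu}\,\Pi_n\big(u_n\le\delta_n,\ \Lambda(1)\le\nu(1)+1\big)=0 .$$

*Proof.* It suffices to consider $\Lambda_0$ in the set

$$\mathcal S=\{\Lambda_0:\ c(\Lambda_0)\ge e^{-b},\ \nu(1)\ge1/b\},$$

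where $b$ is an integer with $\Pi(\mathcal S)>0$. On this set $\nu(1)\le b$. By the Remark in section 2, the laws of a single process satisfy

$$P_{g\nu}\le e^{\nu(1)}P_\nu\le P_{\Lambda_0}/c(\Lambda_0)\le e^bP_{\Lambda_0}.$$

Let $P$ be the Bayesian joint law of $\Lambda$ and the data. Let $Q$ be the law of the data when $\Lambda_0$ is drawn from $\Pi(\cdot\mid\mathcal S)$ and the processes are drawn from $g\nu$. On $\sigma(N_1,\dots,N_n)$, the law $Q$ has a density $R_n\le e^{bn}/\Pi(\mathcal S)$ with respect to $P$.

Hence $0\le E_Q\log R_n\le bn+C$, and so $E_Q\log(R_n/R_{n-1})\le b+1$ for infinitely many $n$. We consider only these $n$. Since $E_Q(R_{n-1}/R_n)\le1$, they satisfy

$$E_Q\log^+(R_n/R_{n-1})\le b+2 .$$

Let $\tilde Q_n$ be the law obtained by drawing the data from $Q$ and then $\Lambda$ from $\Pi_n$. It has density $R_n$ with respect to $P$. Let $\mathcal E$ be the event that $N_n$ has an event time outside $O_{n-1}$. Under $P$, its conditional probability given $\Lambda,N_1,\dots,N_{n-1}$ is at most $u_{n-1}$. For $0<\eta<1$, split according to whether $R_n>\eta^{-1/2}R_{n-1}$. This gives

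$$\tilde Q_n(\mathcal E,\ u_{n-1}\le\eta)\le\frac{2(b+2)}{\log(1/\eta)}+\eta^{-1/2}E_P\big[R_{n-1};\,\mathcal E,\ u_{n-1}\le\eta\big]\le\frac{2(b+2)}{\log(1/\eta)}+\sqrt\eta. \tag{13}$$

Denote the right hand side by $\iota(\eta)$. It tends to 0 with $\eta$.

Under $\tilde Q_n$ all event times are distinct, and permuting $N_1,\dots,N_n$ leaves the joint law with $\Lambda$ unchanged. Let $n_\eta$ be the number of $i\le n$ for which $N_i$ is nonempty and its event times have total $\Lambda$-mass at most $\eta/2$. If $u_n\le\eta/2$, each such $i$ satisfies the event in (13) when it is put in the last position. By symmetry,

$$E_{\tilde Q_n}\big[(n_\eta/n);\ u_n\le\eta/2\big]\le\iota(\eta).$$

Given $\Lambda_0$, the processes are independent, and each is nonempty with probability at least $p_0=1-\exp(-\min g/b)$. If $\Lambda(1)\le b+1$, at most $2(b+1)/\eta$ of them have event times of total mass above $\eta/2$. So the probability that $\Lambda(1)\le b+1$ and $n_\eta/n<p_0/2$ tends to 0. Along our subsequence, therefore,

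$$\limsup\tilde Q_n\big(u_n\le\delta_n,\ \Lambda(1)\le b+1\big)\le2\iota(\eta)/p_0 .$$

Let $\eta\to0$. The probability on the left is at least the average, over $\Lambda_0\sim\Pi(\cdot\mid\mathcal S)$, of the expectation in the lemma. Fatou's lemma completes the proof. ∎

**Proof of Theorem 3.** Put $\delta_n=\sqrt{\varepsilon_n}$. Fix $\Lambda_0$ for which the conclusion of Lemma 5 holds for every $g$ in a countable dense subset of $\{0<g<1\}$. Let $a_n(g,f)$ be the expectation in the theorem.

The law of the data is continuous in $g$ for total variation. By the reverse Fatou lemma, $a_n$ is upper semicontinuous. Hence the sets $\{\inf_{n\ge m}a_n<1/m\}$ are open. The conclusion of the theorem holds on their intersection, so it suffices to show that each is dense.

Fix $g_0$ in the countable set and $f_0\in C[0,1]$. Take $0<\gamma<1$ with $(1+\gamma)g_0<1$, and put $\mu=g_0\nu$. We perturb $(g_0,f_0)$ at random.

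Let $\tau$ be a triangular wave with period 1 and range $[-1,1]$. Let $\phi$ be uniform on $[0,1]$, let $W$ be an independent Brownian motion, and put $s_k(t)=\tau(\phi+kW(t))$. The function $s_k$ is continuous and each of its values is uniform on $[-1,1]$. Its values at distinct points become independent as $k\to\infty$. By Chebyshev's inequality, for every nonatomic finite signed measure $\mu'$,

$$\int s_k\,d\mu'\to0,\qquad \int s_k^2\,d\mu'\to\tfrac13\int d\mu'\qquad\text{in probability.} \tag{14}$$

Let $A_1,A_2$ be independent of each other and of $s_k$, and uniform on $[0,\gamma]$. Put

$$g=(1+\gamma s_k)g_0,\qquad f=f_0+A_1s_k+A_2 .$$

Each coordinate of this pair is within $2\gamma$ of that of $(g_0,f_0)$.

Fix $n$. The likelihood ratio of $g\nu$ to $\mu$ is

$$\exp\Big(-n\gamma\int s_k\,d\mu\Big)\prod_{t\in O_n}\big(1+\gamma s_k(t)\big),$$

which is bounded by the integrable variable $e^{n\mu(1)}2^M$. Hold the data and $\Lambda$ fixed, and let $k\to\infty$. By (14), the exponential factor tends to 1, and only the atoms of $\Lambda$ contribute to $\int s_k\,d\Lambda$. The product changes the limiting law of $s_k(t)$, for $t\in O_n$, to the law with density $(1+\gamma z)/2$ on $[-1,1]$. This law has mean $\gamma/3$. The portmanteau theorem and the reverse Fatou lemma give

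$$\limsup_{k\to\infty}E\,a_n(g,f)\le E_\mu\int\Pr\big(|D_0+A_1S+A_2D|\le\varepsilon_n\big)\,\Pi_n(d\Lambda), \tag{15}$$

where

$$D_0=\int f_0\,d(\Lambda-\mu),\qquad D=\Lambda(1)-\mu(1),\qquad S=\sum_t\Lambda(\{t\})\,s(t)-\gamma\mu(1)/3 .$$

Here the $s(t)$ are independent of each other and of $A_1,A_2$. They have the tilted law for $t\in O_n$ and the uniform law otherwise. In particular,

$$ES=\gamma\,(D-u_n)/3 .$$

We bound the probability in (15) in three cases.

First, suppose $|D|\ge\delta_n/2$. Integrating over $A_2$ bounds it by $4\delta_n/\gamma$.

Second, suppose $|D|<\delta_n/2$ and $u_n>\delta_n$. Then $|ES|\ge\gamma\delta_n/6$. Let $\varsigma^2$ be the variance of $S$. The partial sums of $S$ have log-concave densities, and such a density is bounded by the reciprocal of its standard deviation (Lovász and Vempala 2007, Lemma 5.5). Convolution does not increase the supremum of a density, so $S$ has density at most $1/\varsigma$ if $\varsigma>0$. Together with Chebyshev's inequality this gives, for $0<r\le|ES|/2$,

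$$\Pr(|S|\le r)\le\min\Big(\frac{2r}{\varsigma},\frac{4\varsigma^2}{(ES)^2}\Big)\le\Big(\frac{4r}{|ES|}\Big)^{2/3}.$$

Take $r=\varepsilon_n^{3/4}$, and integrate over $A_1$ on the event $|S|>r$. For large $n$, the probability in (15) is at most

$$(24\varepsilon_n^{1/4}/\gamma)^{2/3}+2\varepsilon_n^{1/4}/\gamma .$$

Third, suppose $|D|<\delta_n/2$ and $u_n\le\delta_n$. Then $\Lambda(1)\le\nu(1)+1$ for large $n$. By Lemma 5, the expected posterior probability of this case tends to 0 along a subsequence.

Thus the right hand side of (15) has lower limit 0. For each $m$ there are $n\ge m$, an integer $k$, and a realization of $(g,f)$ with $a_n(g,f)<1/m$. Since $\gamma$ is arbitrarily small, this proves density, and with it the first assertion.

For the last assertion, suppose that the posterior contracts at a rate $\epsilon_n\to0$ for all continuous $f$ and $\Lambda^*$. If $\Pi$ charged functions with a nonzero continuous part, the first assertion with $\varepsilon_n=\sqrt{\epsilon_n}$, together with Baire's theorem, would give a pair $(\Lambda^*,f)$ at which it does not. ∎

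## References

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37.

Belitser, E., Serra, P. and van Zanten, H. (2015). Rate-optimal Bayesian intensity smoothing for inhomogeneous Poisson processes. *J. Statist. Plann. Inference* 166.

Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* 31.

Castillo, I. and Mismer, R. (2021). Spike and slab Pólya tree posterior densities: adaptive inference. *Ann. Inst. H. Poincaré Probab. Statist.* 57.

Castillo, I. and Nickl, R. (2014). On the Bernstein–von Mises phenomenon for nonparametric Bayes procedures. *Ann. Statist.* 42.

Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* 43.

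Castillo, I. and van der Pas, S. (2021). Multiscale Bayesian survival analysis. *Ann. Statist.* 49.

Chatterjee, S. and Meckes, E. (2008). Multivariate normal approximation using exchangeable pairs. *ALEA* 4.

Denjoy, A. (1932). Sur les courbes définies par les équations différentielles à la surface du tore. *J. Math. Pures Appl.* 11.

Devroye, L. (1983). On arbitrarily slow rates of global convergence in density estimation. *Z. Wahrsch. Verw. Gebiete* 62.

Diaconis, P. and Freedman, D. (1986). On the consistency of Bayes estimates. *Ann. Statist.* 14.

Freedman, D. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Ann. Math. Statist.* 36.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29.

Hjort, N. L. (1990). Nonparametric Bayes estimators based on beta processes in models for life history data. *Ann. Statist.* 18.

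Kim, Y. (1999). Nonparametric Bayesian estimators for counting processes. *Ann. Statist.* 27.

Kim, Y. (2002). Posterior consistency of Bayesian inference of Poisson processes. *Korean Communications in Statistics* 9.

Kim, Y. and Lee, J. (2001). On posterior consistency of survival models. *Ann. Statist.* 29.

Kim, Y. and Lee, J. (2004). A Bernstein–von Mises theorem in the nonparametric right-censoring model. *Ann. Statist.* 32.

Lo, A. Y. (1982). Bayesian nonparametric statistical inference for Poisson point processes. *Z. Wahrsch. Verw. Gebiete* 59.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.

Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? *Statist. Sci.* 29.

Rivoirard, V. and Rousseau, J. (2012). Bernstein–von Mises theorem for linear functionals of the density. *Ann. Statist.* 40.

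Verdinelli, I. and Wasserman, L. (1998). Bayesian goodness-of-fit testing using infinite-dimensional exponential families. *Ann. Statist.* 26.
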